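\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cl}{\mathrm{cl}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Approximation Classes of Isotropic Random-Kernel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which bounded functions of a Gaussian input in $\R^d$ can be approximated with polynomially many Monte Carlo samples by a ReLU random-kernel network of depth $l\ge2$ with spherical weights, Gaussian biases and clipped output. They are the functions of essentially bounded angular degree that are stable under radial shifts of length $o(d^{3/2-2^{l-1}}/\sqrt{\log d})$. This gives the exact Lipschitz threshold up to which further layers add no new targets. For $\cos(\omega|x|)$ we find the sample complexity across the transition up to polynomial factors, with a lower bound that allows arbitrary trained coefficients.
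\end{abstract}
\maketitle

\section{Introduction}

A random feature model fits a linear combination of nonlinear features whose parameters are sampled independently \cite{RR}. In high dimension, polynomially many isotropic ridge features capture little more than polynomials of bounded degree \cite{GMMM}; see also \cite{YS,HSSV}. The usual way of composing kernels \cite{CS,DFS} does little to change this. Deep and shallow ReLU kernels on the sphere have essentially the same spectral decay \cite{BB,CX}, and regression with many common rotation-invariant kernels meets the same polynomial barrier \cite{DWY}.

Tian \cite{T} proposed a different composition, the random-kernel network. In it, the kernel of one layer replaces the inner product between weight and input in the next, and only the last layer is sampled. That paper compares depths two and one on a line segment, for a sampling measure with point masses adapted to the target. It states a gain of order $m_*^2$, where $m_*$ is a parameter of the measure. Its shallow estimate is derived from an upper bound for the variance, and so concerns the sample size which that bound certifies. We work with the actual error and use none of its estimates.

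In this paper we find the full extent of the advantage of depth for one untuned measure: weights uniform on the unit sphere and standard Gaussian biases. Inputs are standard Gaussian in $\R^d$. We show that depth never improves the angular degree that can be reached at polynomial cost from bounded to unbounded. It does improve the resolution in the radius $|x|$, at a doubly exponential rate. A network of depth $l\ge2$ sees the radius through a nearly Gaussian blur of width
\[
\tau_l\asymp d^{\,3/2-2^{l-1}},\qquad\text{that is,}\quad d^{-1/2},\ d^{-5/2},\ d^{-13/2},\ \dots
\]

Oscillating targets are the classical means of separating trained networks with one and two hidden layers \cite{ES,D}. The closest such result is that of Bortolotto, Ganacim and Oliveira \cite{BGO}, who treat a radial sine under Gaussian inputs. Safran, Eldan and Shamir \cite{SES} asked how large a Lipschitz constant such separations require. Safran \cite{S} separates all adjacent depths of trained networks, using inputs of exponential radius. These separations exhibit particular hard targets. In the present model we can decide every bounded target, and answer the Lipschitz question exactly.

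There are two main results. Theorem \ref{thm:cos} shows that $\cos(\omega|x|)$ requires
\[
N=\exp\big(\tau_l^2\omega^2+O(\log d)\big)
\]
samples when $\tau_l\omega\le d^{1/8}$, and exponentially many in $d$ when $\tau_l\omega\ge\sqrt d$. This holds whether the outer coefficients are Monte Carlo weights or are trained without constraint. Theorem \ref{thm:main} gives a necessary and sufficient condition for polynomial sample complexity at each depth. As a consequence, layers beyond the $l$-th add no target with Lipschitz constant
\[
O\big(d^{\,2^{l-1}-3/2}\sqrt{\log d}\,\big),
\]
and this fails for every larger order of growth. Along the way, the ratio studied in \cite{T} is shown to reach $e^{d/21}$ with no tuning of the measure.

One qualification is needed. For $l\ge3$, the sufficiency half of Theorem \ref{thm:main} clips the output to the range $[-1,1]$ of the target, as is common for kernel methods \cite{SC}. We do not know whether clipping can be avoided there. It is not needed for necessity, for $l=2$, or for Theorem \ref{thm:cos}.

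\textbf{Organization.} Section \ref{sec:2} fixes the model and derives a normal form for its kernels. Section \ref{sec:3} treats the radial cosine. Section \ref{sec:4} applies the same lemmas to arbitrary bounded targets.

\section{Isotropic Kernels via Linear Recursion}\label{sec:2}

The recursion that defines the kernels is nonlinear. We show here that it becomes linear when one argument is a weight and the other is a typical input.

\textbf{Settings.} Let $\sigma(v)=\max\{0,v\}$. Let $\nu$ be the uniform probability on the unit sphere $\mathbb S\subset\R^d$, and let $z=(a,b)$ have law $\rho=\nu\otimes N(0,1)$. Following \cite{T}, put $K^{(0)}(x,x')=\langle x,x'\rangle$ and
\[
\psi^{(l)}_z(x)=\sigma\big(K^{(l-1)}(a,x)+b\big),\qquad
K^{(l)}(x,x')=\int\psi^{(l)}_z(x)\psi^{(l)}_z(x')\,d\rho(z).
\]
We drop the superscript of $\psi$ when the depth is clear. The symbol $\|\cdot\|$ denotes the $L^2$ norm for $x\sim N(0,I_d)$, and $\|\cdot\|_\nu,\|\cdot\|_\rho$ are the norms of $L^2(\nu),L^2(\rho)$.

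For $c\in L^2(\rho)$ and independent $z_1,\dots,z_N\sim\rho$, set
\[
g_c=\int c(z)\psi_z\,d\rho(z),\qquad g_{c,N}=\frac1N\sum_{j=1}^Nc(z_j)\psi_{z_j}.
\]
For a measurable target $f\colon\R^d\to[-1,1]$ we have
\begin{equation}\label{eq:mc}
\E\|g_{c,N}-f\|^2=\frac1N\int\|c(z)\psi_z-g_c\|^2d\rho(z)+\|g_c-f\|^2.
\end{equation}
Write $\clip g=\max\{-1,\min\{1,g\}\}$. We use three sample complexities at depth $l$.
\begin{itemize}
\item $N_l(f,\epsilon)$ is the least $N$ for which \eqref{eq:mc} is at most $\epsilon^2$ for some $c$. This is the Monte Carlo complexity of \cite{T}.
\item $N_l^{\cl}(f,\epsilon)$ is defined likewise, with last term $\|\clip g_c-f\|^2$. The network $\clip g_{c,N}$ then has mean squared error at most $2\epsilon^2$.
\item $N_l^{\tr}(f,\epsilon)$ is the least $N$ with $\E\min_{\alpha\in\R^N}\|\sum_j\alpha_j\psi_{z_j}-f\|^2\le\epsilon^2$.
\end{itemize}
Both $N_l^{\cl}$ and $N_l^{\tr}$ are at most $N_l$. Throughout, $d$ is sufficiently large. Constants $C$ may depend on the depth and on other parameters declared fixed, but not on $d$.

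We write $x=(\sqrt d+s)\theta$ with $\theta\in\mathbb S$. Then $s$ and $\theta$ are independent. The density of $s$ is at most $1$ and converges locally uniformly to $\pi^{-1/2}e^{-s^2}$. Also $\mathbb P(|s|>A)\le2e^{-(A-1)^2/2}$ for $A\ge1$. On a fixed \emph{shell} $|s|\le L$, the Gaussian norm is therefore equivalent to
\[
\|u\|_L=\Big(\int_{-L}^L\|u(s,\cdot)\|_\nu^2\,ds\Big)^{1/2}.
\]

We recall some facts on spherical harmonics; see \cite[Chapter 2]{AH}. A coordinate $T=T_d$ of a uniform point of $\mathbb S$ has density
\[
w_d(t)=C_d(1-t^2)^{(d-3)/2},\qquad C_d=\sqrt{d/2\pi}\,(1+O(1/d)),
\]
and $\mathbb P(|T|>1/2)\le2e^{-d/8}$. The dimension $D_n$ of the harmonics of degree $n$ is nondecreasing in $n$, and $D_n\ge(d/n)^n$ for $n\ge1$. Let $\Pi_n$ be the projection onto degrees $<n$ in the variable $\theta$, and let $Q_n=I-\Pi_n$. Let $P_n$ be the Gegenbauer polynomial with $P_n(1)=1$, and put $k[n]=\E\,k(T)P_n(T)$. For $Y$ of degree $n$, the Funk--Hecke and Parseval formulas read
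\[
\int k(\langle a,\theta\rangle)Y(a)\,d\nu(a)=k[n]Y(\theta),\qquad \Var k(T)=\sum_{n\ge1}D_nk[n]^2.
\]
For smooth $k$, Rodrigues' formula gives
\begin{equation}\label{eq:rod}
k[n]=r_n\,\E\,k^{(n)}(T_{d+2n}),\qquad r_n=\prod_{j<n}(d+2j)^{-1}.
\end{equation}
Laplace's formula $P_n(t)=\E(t+i\sqrt{1-t^2}\,T_{d-1})^n$ gives $|P_n(t)|\le(1+2|t|)^n$ for complex $t$, and
\begin{equation}\label{eq:lap}
|P_n(t)|\le\Big(\frac{1+3t^2}4\Big)^{n/2}+2e^{-(d-1)/8},\qquad -1\le t\le1.
\end{equation}

Finally, let $\phi,\Phi$ be the standard normal density and distribution function, and let $m(v)=\E_b\,\sigma(v+b)=v\Phi(v)+\phi(v)$. Integration over $b>-v$ shows that
\begin{equation}\label{eq:Lam}
\E_b\,\sigma(v+b)\sigma(v'+b)=\Lambda(v,v'):=\Phi(v)+m(v)v'\qquad\text{if }v\le v'.
\end{equation}
The right side is affine in $v'$. This is the source of the linear recursion.

\begin{lem}\label{lem:first}
There are $\delta_0>0$ and uniformly bounded holomorphic functions $\Xi_d$ on $\{|y-1|<\delta_0,\ |u|<\delta_0\}$ such that
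\[
K^{(1)}(a,y\sqrt d\,\theta)=\Xi_d\big(y,\langle a,\theta\rangle/\sqrt d\big)
\]
for real $y$ and $a,\theta\in\mathbb S$. They converge uniformly to a function $\Xi$ which satisfies, at $(1,0)$,
\[
\Xi>\tfrac12,\qquad\partial_y\Xi=\tfrac1{4\pi},\qquad\partial_u\Xi=\tfrac38,\qquad\partial_u^k\Xi>0\quad(k\ge1).
\]
\end{lem}

\begin{proof}
Let $x=y\sqrt d\,\theta$ and $u=\langle a,\theta\rangle/\sqrt d$. Take an orthonormal basis $e_1,e_2$ of a plane containing $a$ and $x$, with $e_1$ in the direction of $x-a$. For $w\sim\nu$ put $Z_i=\sqrt d\langle w,e_i\rangle$. Then $\langle w,a\rangle=V:=pZ_1+qZ_2$ and $\langle w,x\rangle=V+\Delta Z_1$, where $\Delta>0$ and
\begin{equation}\label{eq:sub}
\Delta^2=y^2-2yu+1/d,\qquad p\Delta=yu-1/d,\qquad p^2+q^2=1/d.
\end{equation}
By \eqref{eq:Lam}, $K^{(1)}(a,x)$ equals
\[
W_d(p,q,\Delta)=\E\big[1_{Z_1>0}\Lambda(V,V+\Delta Z_1)+1_{Z_1<0}\Lambda(V+\Delta Z_1,V)\big].
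\]
The function $\Lambda$ is entire, and $|\Lambda(v,v')|\le C(1+|v|+|v'|)^3e^{(\im v)^2/2}$. For complex parameters with $|p|,|q|,|\Delta-1|<1/10$, the integrand is thus at most $Ce^{|Z|^2/10}$. The density of $Z=(Z_1,Z_2)$ is proportional to $(1-|Z|^2/d)_+^{(d-4)/2}$. It is at most $Ce^{-|Z|^2/4}$ and tends to the Gaussian density. Hence the $W_d$ are holomorphic, uniformly bounded, and converge uniformly to the same expression $W$ with Gaussian $Z$. They are even in $q$, so \eqref{eq:sub} turns them into holomorphic functions $\Xi_d$ of $(y,u)$ near $(1,0)$.

For real parameters, $W=\E\,\sigma(V+b)\sigma(V+\Delta Z_1+b)$ is the arc-cosine kernel \cite{CS}:
\[
W=\sqrt{v_1v_2}\,J\Big(\frac{v_1+p\Delta}{\sqrt{v_1v_2}}\Big),\qquad
J(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},
\]
with $v_1=1+p^2+q^2$ and $v_2=1+(p+\Delta)^2+q^2$. This identity persists in a complex neighborhood of $(0,0,1)$. Substituting the limit of \eqref{eq:sub} yields
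\[
\Xi(y,u)=\sqrt{1+y^2}\,J\Big(\frac{1+yu}{\sqrt{1+y^2}}\Big).
\]
In particular $\Xi(1,0)=\frac38+\frac1{2\pi}$. The other assertions follow from $2\pi J'(t)=\pi-\arccos t$ and $2\pi J''(t)=(1-t^2)^{-1/2}$.
\end{proof}

For $a,a'\in\mathbb S$ write $K^{(j)}(a,a')=k_j(\langle a,a'\rangle)$, and put $m_j=m\circ k_j$.

\begin{lem}\label{lem:linear}
After decreasing $\delta_0$, the following holds for each fixed $j\ge1$. If $a\in\mathbb S$ and $|s|<\delta_0\sqrt d$, then
\[
K^{(j+1)}(a,x)=\E\,\Phi(k_j(T))+\int m_j(\langle a,w\rangle)K^{(j)}(w,x)\,d\nu(w).
\]
Moreover $m_j[0]\asymp1$, $m_j[1]\asymp d^{-2^j}$, and $|m_j[n]|\le d^{-2^j}$ for all $n\ge1$.
\end{lem}

\begin{proof}
By \eqref{eq:Lam}, the identity follows once $K^{(j)}(w,a)\le K^{(j)}(w,x)$ for all $w,a\in\mathbb S$. For $j=1$ this holds because $k_1\to1/2$ uniformly and $\Xi(1,0)>1/2$. If it holds for $j$, then $0\le\psi_z^{(j+1)}(a)\le\psi_z^{(j+1)}(x)$ for all $z$, so it holds for $j+1$.

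The $k_j$ are bounded, since $\sup|k_{j+1}|\le1+\sup k_j^2$. Thus $m_j[0]\asymp1$. By Funk--Hecke and Jensen's inequality,
\[
k_{j+1}[n]=\E_b\big(\sigma(k_j+b)[n]\big)^2\ge m_j[n]^2\qquad(j\ge0).
\]
Put $v_j=\Var k_j(T)$. Since $\sigma$ is $1$-Lipschitz, $\sum_{n\ge1}D_nk_{j+1}[n]\le v_j$. Hence $k_{j+1}[n]\le v_j/d$ for $n\ge1$, and $v_{j+1}\le v_j^2/d$. As $v_0=1/d$, we get $v_j\le d^{1-2^{j+1}}$ and $|m_j[n]|\le d^{-2^j}$.

For the lower bound, $m(t)-m(-t)=t$ gives $m_0[1]=1/(2d)$. For $j\ge1$, expand $m$ at $k_j[0]\ge0$. Since $m'=\Phi$ and $|m''|\le1$,
\[
m_j[1]\ge\tfrac12k_j[1]-v_j\ge\tfrac12m_{j-1}[1]^2-d^{1-2^{j+1}}.
\]
The last term is $o(d^{-2^j})$, and induction finishes the proof.
\end{proof}

From now on $l\ge2$ is fixed. Define
\[
F(s,\langle a,\theta\rangle)=K^{(l-1)}(a,x),\quad
\kappa=\partial_sF(0,0),\quad
\eta=\frac{\partial_tF(0,0)}{\kappa},\quad
\tau=\tau_l=\frac\eta{\sqrt d}.
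\]

\begin{lem}\label{lem:normal}
We have $\kappa\asymp d^{-1/2}$ and $\eta\asymp d^{2-2^{l-1}}$, with $\eta\to3\pi/2$ if $l=2$. There is $s_1=\delta_1\sqrt d$, with a constant $0<\delta_1\le1/5$, such that $F$ is holomorphic and $O(1)$ for complex $|s|\le4s_1$, $|t|\le3$. On this set
\begin{equation}\label{eq:normal}
\partial_sF=\kappa\Big(1+O\Big(\frac{1+|s|}{\sqrt d}\Big)\Big),\qquad
\partial_tF=\kappa\eta\Big(1+O\Big(\frac{1+|s|}{\sqrt d}\Big)\Big),
\end{equation}
and both error terms have modulus at most $1/10$.
\end{lem}

\begin{proof}
Let $y=1+s/\sqrt d$ with $|y-1|\le\delta_0/2$. By Lemma \ref{lem:first},
\[
K^{(1)}=\sum_{j\ge0}A_j(y)d^{-j/2}t^j,\qquad |A_j|\le C\delta_0^{-j}.
\]
By Lemma \ref{lem:linear}, $F$ is a bounded constant plus $\mathcal MK^{(1)}$, where
\begin{equation}\label{eq:mult}
\mathcal MP_n=M_nP_n,\qquad M_n=\prod_{j=1}^{l-2}m_j[n].
\end{equation}
Here $M_0\asymp1$, $M_1\asymp d^{2-2^{l-1}}$, and $|M_n|\le CM_1$ for $n\ge1$. By \eqref{eq:rod} and evaluation at $t=1$, the monomial $t^j$ is a convex combination of $P_0,\dots,P_j$. So $|\mathcal Mt^j-M_0\E T^j|\le C9^jM_1$ for $|t|\le4$. Summing over $j$,
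\[
F=\mathrm{const}+M_0\big(A_0(y)+E_0(y)\big)+M_1d^{-1/2}\big(A_1(y)t+E_1(y,t)\big),
\]
with holomorphic $E_0=O(1/d)$ and $E_1=O(d^{-1/2})$. Since $A_0'(1)\to1/(4\pi)$ and $A_1(1)\to3/8$, Cauchy's estimates give all the claims when $\delta_1$ is small.
\end{proof}

Put $R(s)=F(s,0)$. For real $|s|,|v|\le d^{1/6}$ and complex $|t|\le3$, define $X(s,t)$ and $s_v(t)$ by
\[
R(X(s,t))=F(s,t),\qquad F(s_v(t),t)=R(v).
\]
By \eqref{eq:normal} and the contraction principle, these equations have unique solutions within $O(\eta)$ of $s$ and $v$ respectively. The solutions are holomorphic in $t$ and real for real $t$. They satisfy $X(s,0)=s$, $s_v(0)=v$, and
\begin{equation}\label{eq:impl}
\partial_tX=\eta\Big(1+O\Big(\frac{1+|s|}{\sqrt d}\Big)\Big),\qquad
s_v'=-\eta\Big(1+O\Big(\frac{1+|v|}{\sqrt d}\Big)\Big).
\end{equation}
An atom is thus a function of $X\approx s+\eta\langle a,\theta\rangle$. This is the radial coordinate plus a noise of standard deviation $\tau$.

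\section{Radial Resolution: An Oscillating Example}\label{sec:3}

Here we compute the sample complexity of $f_\omega(x)=\cos(\omega|x|)$. The lemmas are stated for every angular degree, since Section \ref{sec:4} needs them in that form.

The proof has three parts. We first synthesize a wave of frequency $\omega$ by compensating for the damping factor $e^{-\tau^2\omega^2/2}$. Next we show that every atom suffers this damping. Lastly we show that trained coefficients cannot overcome it, because large coefficients leave errors of high angular degree which do not cancel.

For $0\le y\le1/5$, let $\Gamma_y$ be the polygonal path through $-1,\,-1+iy,\,1+iy,\,1$. On its vertical sides $|1-t^2|\le1/2$. On its top side $t=u+iy$ we have $|1-t^2|^2=(1+y^2)^2-u^2(2-2y^2-u^2)$, whence
\begin{equation}\label{eq:top}
|1-t^2|\le e^{y^2-u^2/4}.
\end{equation}

\begin{lem}\label{lem:synth}
Let $H\in C^2(\R)$ be supported in $[-s_1,s_1]$, and let $Y$ be a harmonic of degree $n$. There is a coefficient $c$, bilinear in $(H,Y)$, such that
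\[
\Big(\int|c(z)|^2\|\psi_z\|^2d\rho\Big)^{1/2}\le Cd\,\|H\|_{C^2}\|Y\|_\nu,\qquad
\sup_{\R^d}|g_c|\le\|H\|_\infty\|Y\|_\nu,
\]
and $g_c(s,\theta)=Y(\theta)\,\E\,H(X(s,T))P_n(T)$ for $|s|\le d^{1/6}$.
\end{lem}

\begin{proof}
Let $\tilde H=H\circ R^{-1}$, extended by zero. Its support is bounded uniformly in $d$. Also $|\tilde H''|\le Cd\|H\|_{C^2}$, because $R'\asymp d^{-1/2}$ and $R''=O(1/d)$. Take $c(a,b)=Y(a)\tilde H''(-b)/\phi(b)$. Integrating in $b$ gives
\[
g_c(x)=\int Y(a)\tilde H\big(K^{(l-1)}(a,x)\big)\,d\nu(a),
\]
which proves the last two assertions. By Cauchy--Schwarz and induction, $K^{(j)}(a,x)\le C(1+|x|/\sqrt d)$ for $j\ge1$. So $\|\psi_z\|\le C$ on the support of $c$, which proves the first.
\end{proof}

\begin{lem}\label{lem:symbol}
Fix $n\ge0$, and let $A\ge\log d$ satisfy $A^{n+3}\le\sqrt d$. Let $s,\omega$ be real with $|s|\le A$ and $|\tau\omega|\le A$. If $n\ge1$, assume also $|\eta\omega|\ge1/A$. Then
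\[
\E\,e^{i\omega X(s,T)}P_n(T)=r_n(i\eta\omega)^ne^{-\tau^2\omega^2/2}e^{i\omega s}\big(1+O(A^{n+3}/\sqrt d)\big).
\]
\end{lem}

\begin{proof}
By conjugation, assume $\lambda=\tau\omega\ge0$. Put $\varphi(t)=(X(s,t)-s)/\eta$ and $k(t)=e^{i\eta\omega\varphi(t)}$. By \eqref{eq:impl} and Cauchy's estimates, $\varphi'-1$ and $\varphi'',\dots,\varphi^{(n)}$ are $O(A/\sqrt d)$ for $|t|\le2$. The chain rule gives
\[
k^{(n)}=(i\eta\omega)^nk\cdot\big(1+O(A^{n+1}/\sqrt d)\big)\qquad(|t|\le2).
\]
Apply \eqref{eq:rod}, and move the integral of $(i\eta\omega)^{-n}k^{(n)}w_{d+2n}$ to $\Gamma_y$ with $y=\lambda/\sqrt d$. On this path $\im\varphi\ge(1-CA/\sqrt d)\im t$. The vertical sides therefore contribute $O(\sqrt d\,2^{-d/2})$.

On the top side write $t=(\xi+i\lambda)/\sqrt d$. There $|k|\le Ce^{-\lambda^2}$. By \eqref{eq:top}, the part $|\xi|>A$ contributes at most $Ce^{-\lambda^2/2}\int_A^\infty e^{-\xi^2/10}d\xi$. For $|\xi|\le A$,
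\[
w_{d+2n}(t)\,dt=\phi(\xi+i\lambda)\big(1+O(A^4/d)\big)d\xi,\qquad
k(t)=e^{i\lambda(\xi+i\lambda)}\big(1+O(A^3/\sqrt d)\big).
\]
The result follows from $\phi(\xi+i\lambda)e^{i\lambda(\xi+i\lambda)}=e^{-\lambda^2/2}\phi(\xi)$.
\end{proof}

For the lower bounds, fix a shell $|s|\le L$ with $L\ge1$. Call a bias $b$, and the atoms with this bias, \emph{critical} if $F+b$ has a zero in $[-L,L]\times[-1,1]$. In that case $-b=R(v)$ for some $|v|\le C$. Any other atom coincides on the shell with $0$ or with $F+b$. We write $\widehat u(\omega)=\int u(s)e^{-i\omega s}ds$ and
\[
\mathcal E(\lambda)=\exp\Big(-\Big(\frac12-\frac{C_0}{\sqrt d}\Big)\min\{|\lambda|,s_1\}^2\Big),
\]
where $C_0=C_0(l,L)$ is a large constant.

\begin{lem}\label{lem:decay}
Fix $n\ge0$. Suppose that $u(s)=\E\,\sigma(F(s,T)+b)P_n(T)$ with $b$ critical, or that $u$ is holomorphic and bounded by $1$ on $|s|\le2s_1$. Then
\[
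\Big|\int_{-s_1}^{s_1}u(s)e^{-s^2-i\omega s}ds\Big|\le C\min\big\{\sqrt d\,\mathcal E(\tau\omega),\ |\omega|^{-1}\big\}.
\]
\end{lem}

\begin{proof}
In both cases $u$ and its Lipschitz constant on $[-s_1,s_1]$ are $O(1)$. Integration by parts gives the second bound. For the first, assume by symmetry that $\omega\ge0$. Put $\mu=\min\{\tau\omega,s_1\}$ and $y=\mu/\sqrt d$, so that $\omega\eta y\ge\mu^2$. In the holomorphic case, shifting the path to $\im s=-\eta y$ gives the bound $Ce^{-\mu^2}+Ce^{-s_1^2}\le Ce^{-\mu^2}$.

In the critical case, let $-b=R(v)$. The integral equals $\int_{-1}^1I(t)P_n(t)w_d(t)\,dt$, where
\[
I(t)=\int_{s_v(t)}^{s_1}\big(F(s,t)+b\big)e^{-s^2-i\omega s}ds
\]
is holomorphic in $t$. Move the $t$-integral to $\Gamma_y$. There \eqref{eq:impl} gives
\[
-C\le\im s_v(t)\le-(1-C/\sqrt d)\,\eta\im t.
\]
To estimate $I(t)$, integrate horizontally from $s_v(t)$ and then vertically to $s_1$. This gives $|I|\le C$ on $\Gamma_y$, and $|I|\le Ce^{-(1-C/\sqrt d)\mu^2}+Ce^{-s_1^2}$ on its top side. Finally, $|P_nw_d|$ is at most $C\sqrt d\,e^{\mu^2/2}$ on the top side. On the vertical sides it is at most $C\sqrt d\,2^{-d/2}\le C\sqrt d\,e^{-\mu^2/2}$.
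\end{proof}

\begin{lem}\label{lem:rough}
Every critical atom satisfies $\|Q_d\psi_z\|\ge d^{-C}$.
\end{lem}

\begin{proof}
Let $-b=R(v)$ and $h=d^{-1/2}$. As $t_0$ ranges over $[-h,h]$, the point $s=s_v(t_0)$ covers a bounded interval of length $\asymp\eta h$. It suffices to show, for each such $s$, that $k(t)=\sigma(F(s,t)+b)$ satisfies
\[
\beta:=\E(k-p)^2(T)\ge d^{-C}
\]
for all polynomials $p$ of degree $<d$.

We have $w_d\ge1$ on $[-2h,2h]$, and $k=0$ to the left of $t_0$. Thus $\int_{t_0-h}^{t_0}p^2\le\beta$. Expand $p$ in the Legendre polynomials of this interval. The standard Legendre polynomials of degree $<d$ are $O(1)$ on $[1,1+2/d^2]$. By Cauchy--Schwarz, $p^2\le C\beta d^2/h$ on $I=[t_0,t_0+h/d^2]$. Hence $\int_Ik^2\le C\beta$. But $k(t)\ge\frac12\kappa\eta(t-t_0)$ on $I$, so $C\beta\ge\kappa^2\eta^2(h/d^2)^3$.
\end{proof}

Let $\Omega$ be the event that $|\langle a_i,a_j\rangle|\le1/2$ for all $i\ne j$. If $N\le e^{d/20}$, then $\mathbb P(\Omega^c)\le e^{-d/40}$. The next proof uses two familiar devices: dimension counting \cite{YS,HSSV} and the near-orthogonality of zonal functions of high degree \cite{GMMM}.

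\begin{lem}\label{lem:reduce}
Let $\epsilon\le1$, and let $N\le e^{d/20}$ equal \textup{(a)} $N_l^{\cl}(f,\epsilon)$ or \textup{(b)} $N_l^{\tr}(f,\epsilon)$. There is a real function $g$, with $\|\clip g-f\|\le\epsilon$ in case \textup{(a)} and $\|g-f\|\le\epsilon+o(1)$ in case \textup{(b)}, which has the following properties.
\begin{enumerate}
\item[(i)] $\|Q_ng\|_L^2\le CdN/D_n$ for all $n\ge1$, with $C$ independent of $n$.
\item[(ii)] For each fixed $n\ge1$ there is a real, compactly supported function $U$ on $\R\times\mathbb S$, of degree $<n$ in $\theta$, which equals $e^{-s^2}\Pi_ng$ on the shell and satisfies
\[
\|\widehat U(\omega,\cdot)\|_\nu\le d^C\sqrt N\min\{\mathcal E(\tau\omega),|\omega|^{-1}\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (ii), we write $g=g_{\tilde c}+g_0$ on the shell so that:
\begin{itemize}
\item $\tilde c$ is supported on critical atoms and $\|\tilde c\|_\rho\le d^C\sqrt N$;
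\item $\Pi_ng_0$ extends holomorphically to $|s|\le2s_1$, with $L^2(\nu)$ norm at most $d^C\sqrt N$.
\end{itemize}
Then $U=1_{|s|\le s_1}e^{-s^2}(\Pi_ng_{\tilde c}+\Pi_ng_0)$ works, by Funk--Hecke and Lemma \ref{lem:decay}.

(a) Let $g=g_c$ come from the definition, so that $\int\|c\psi_z-g\|^2d\rho\le N$. By \eqref{eq:normal} there is a constant $L'>L$ such that $\|\psi_z\|_{L'}\ge\kappa$ whenever $F+b\ge0$ somewhere on the shell $|s|\le L$. A set of atoms of probability at least $1/C$ vanishes on $|s|\le L'$, since $F$ is bounded. Hence $\|g\|_{L'}^2\le CN$, and so $\int c^2\|\psi_z\|_{L'}^2d\rho\le CN$.

Now set $c=0$ on the atoms with $F+b<0$ throughout the shell. This does not change $g_c$ on the shell, and gives $\|c\|_\rho^2\le CN/\kappa^2\le CdN$. Let $\tilde c$ be the critical part of $c$. The remainder $g_0=\int(c-\tilde c)(F+b)\,d\rho$ is holomorphic in $s$ and bounded by $C\|c\|_\rho$. Property (i) follows from Funk--Hecke, because for $k\ge1$
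\[
D_k\big(\sigma(F(s,\cdot)+b)[k]\big)^2\le\Var F(s,T)\le C.
\]

(b) Let $\mathcal P$ be the orthogonal projection onto the span of the sampled atoms. Put $\mathcal A=\E[1_\Omega\mathcal P]$ and $g=\mathcal Af$. Then $\|g-f\|\le\epsilon+\mathbb P(\Omega^c)$. The operator $\mathcal A$ is a positive contraction of trace at most $N$, and it commutes with rotations. It therefore preserves the functions of angular degree $k$, and each of its eigenvalues on them has multiplicity at least $D_k$. So $\|Q_ng\|\le\min\{1,N/D_n\}$, which proves (i).

Write $\mathcal Pf=\sum_j\alpha_j\psi_{z_j}$, with $\alpha$ of least Euclidean norm. For zonal functions $u=k(\langle a,\cdot\rangle)$ and $u'=\tilde k(\langle a',\cdot\rangle)$ on $\mathbb S$,
\[
\langle Q_du,Q_du'\rangle_\nu=\sum_{j\ge d}D_j\,k[j]\,\tilde k[j]\,P_j(\langle a,a'\rangle).
\]
By \eqref{eq:lap}, on $\Omega$ the functions $Q_d\psi_{z_j}$ thus have pairwise correlations of modulus at most $3e^{-(d-1)/8}\le1/(2N)$. Therefore
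\[
\sum_j\alpha_j^2\|Q_d\psi_{z_j}\|^2\le2\|Q_d\mathcal Pf\|^2\le2\qquad\text{on }\Omega.
\]
Let $\tilde\alpha_j=\alpha_j$ if $\Omega$ holds and $z_j$ is critical, and $\tilde\alpha_j=0$ otherwise. Lemma \ref{lem:rough} gives $\sum_j\tilde\alpha_j^2\le d^C$. Put $\tilde c(z)=\sum_j\E[\tilde\alpha_j\mid z_j=z]$. Then $\|\tilde c\|_\rho^2\le d^CN$ and $g_{\tilde c}=\E\sum_j\tilde\alpha_j\psi_{z_j}$.

The remainder $g_0=g-g_{\tilde c}$ has $\|g_0\|_L\le d^C\sqrt N$. On the shell it lies in the closed span of $1$ and the functions $F(s,\langle a,\theta\rangle)$. By \eqref{eq:mult},
\[
\Pi_ng_0=\beta+\sum_{k<n}F_k(s)Y_k(\theta).
\]
Here $\beta$ is a constant, $Y_k$ is a harmonic of degree $k$, and $F_k(s)$ is the $k$-th Gegenbauer coefficient of $t\mapsto\Xi_d(1+s/\sqrt d,t/\sqrt d)$. By \eqref{eq:rod} and Lemma \ref{lem:first}, uniformly on $[-L,L]$,
\[
F_k=r_kd^{-k/2}\big(\partial_u^k\Xi(1,0)+o(1)\big)\ge d^{-C},\qquad F_0'\asymp d^{-1/2}.
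\]
Orthogonality of the different degrees now gives $|\beta|+\sum_k\|Y_k\|_\nu\le d^C\sqrt N$. The $F_k$ are holomorphic and bounded on $|s|\le2s_1$, so $\Pi_ng_0$ has the required extension.
\end{proof}

For comparison we record the bound at depth one. Its proof is the argument of \cite{D,BGO}, with near-orthogonality replacing their bound on the weights.

\begin{lem}\label{lem:one}
Fix $0<\epsilon<1/\sqrt2$. If $\omega/\sqrt d\to\infty$, then $N_1^{\tr}(f_\omega,\epsilon)>e^{d/20}$.
\end{lem}

\begin{proof}
Let $p$ be a polynomial on $\R^d$ of degree $<d$ with $\|p\|\le1$. Integration by parts in $r=|x|$ gives
\[
\omega|\langle p,f_\omega\rangle|\le\|\nabla p\|+\|(d-1)/r-r\|\le\sqrt d+2.
\]
Suppose that $N\le e^{d/20}$ and that $\Omega$ holds. Let $u$ be a unit vector in the span of the sampled atoms. Its component of Hermite degree $k$ is $u_k=\sum_j\beta_j\mathrm h_k(\langle a_j,x\rangle)$, where $\mathrm h_k$ is the normalized Hermite polynomial. The summands have Gram matrix $(\langle a_i,a_j\rangle^k)$, so $\sum_j\beta_j^2\le2\|u_k\|^2$ for $k\ge d$. For such $k$, the radial part of $\mathrm h_k(\langle a,x\rangle)$ has squared norm $\E T^k\le3e^{-d/8}$. Hence $\|\Pi_1u_k\|^2\le6Ne^{-d/8}\|u_k\|^2$.

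The two estimates give $\langle u,f_\omega\rangle=o(1)$ uniformly in $u$. Since $\|f_\omega\|^2\to1/2$, the expected squared error tends to $1/2$.
\end{proof}

\begin{thm}[Sample complexity of a radial wave]\label{thm:cos}
Fix $l\ge2$ and $0<\epsilon<1/\sqrt2$. There is $C$ such that for all large $d$,
\[
d^{-C}e^{\tau_l^2\omega^2}\le N_l^{\tr}(f_\omega,\epsilon)\le N_l(f_\omega,\epsilon)\le d^Ce^{\tau_l^2\omega^2}\qquad\text{if }0\le\tau_l\omega\le d^{1/8}.
\]
For every $\omega\ge0$,
\[
N_l^{\tr}(f_\omega,\epsilon)\ge d^{-C}\exp\big(\min\{\tau_l^2\omega^2,d\}/C\big).
\]
Here $\tau_l\asymp d^{3/2-2^{l-1}}$ and $\tau_2\sim3\pi/(2\sqrt d)$.
\end{thm}

\begin{proof}
Put $\lambda=\tau\omega$. For the upper bound, apply Lemma \ref{lem:synth} with $Y=1$. Take $H(v)$ to be $e^{\lambda^2/2}\cos(\omega(\sqrt d+v))$ times a smooth cutoff equal to $1$ on $[-s_1/2,s_1/2]$. Lemma \ref{lem:symbol}, with $n=0$ and $A=d^{1/7}$, gives $g_c=f_\omega+o(1)$ uniformly on $|s|\le A$. Elsewhere $|g_c|\le e^{\lambda^2/2}$, and $e^{\lambda^2}\mathbb P(|s|>A)\to0$. Thus $\|g_c-f_\omega\|\to0$. The first term of \eqref{eq:mc} is at most $d^Ce^{\lambda^2}/N$, and the upper bound follows.

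For the lower bounds we may assume $\lambda\ge2$ and $N=N_l^{\tr}(f_\omega,\epsilon)\le e^{d/20}$. In particular $\omega\to\infty$. Let $\mu=\min\{\lambda,\delta_2\sqrt d\}$, where $\delta_2\le\delta_1$ is a small constant, and let $k=\lceil\mu^2\rceil$. We use a standard cutoff \cite[\S1.3]{H}. Let $\zeta$ be the convolution of $1_{[-L+1,L-1]}$ with $k$ copies of the uniform density on $[-1/k,1/k]$. Then
\[
1_{[-L+2,L-2]}\le\zeta\le1_{[-L,L]},\qquad|\widehat\zeta(\xi)|\le2L\min\{1,k/|\xi|\}^k.
\]

Take $g$ and $U$ from Lemma \ref{lem:reduce}(b) with $n=1$. Since $f_\omega$ is radial, $\|\Pi_1g-f_\omega\|\le\epsilon+o(1)$. By Cauchy--Schwarz and the Riemann--Lebesgue lemma,
\[
\frac1{\sqrt\pi}\int U\zeta f_\omega\,ds\ge\frac1{2\sqrt\pi}\int_{-L+2}^{L-2}e^{-s^2}ds-\frac\epsilon{\sqrt2}-o(1).
\]
Fix $L=L(\epsilon)$ so that the right side is at least $1/C$. The left side is at most $|\widehat{U\zeta}(\omega)|$. Splitting the convolution $\widehat U*\widehat\zeta$ at $|\xi|=ek$, we obtain
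\[
\frac1C\le\int|\widehat U(\omega-\xi)|\,|\widehat\zeta(\xi)|\,d\xi\le d^C\sqrt N\big(\mathcal E(\mu-ek\tau)+e^{-k}\big).
\]
Here we used $k\le d$ and $ek\tau\le C\mu^2/\sqrt d\le\mu/2$. It follows that
\[
N\ge d^{-C}\exp\big(\mu^2-C\mu^3/\sqrt d\big),
\]
with $C$ independent of $\delta_2$. If $\lambda\le d^{1/8}$, the exponent is $\lambda^2-o(1)$. In general it is at least $\mu^2/2$, provided $\delta_2$ is small enough.
\end{proof}

For $\omega=\sqrt{d\log d}$, Lemma \ref{lem:one} and Theorem \ref{thm:cos} give $N_1/N_2\ge e^{d/21}$, as announced.

\begin{rem}[Comparison with trained ReLU networks]
When all weights are trained, two hidden layers of polynomial width approximate radial waves of any polynomial frequency \cite{ES,BGO}. The first layer can simply be set to compute $|x|^2$ accurately. An isotropic random-kernel network must instead remove the angular noise by repeated averaging. By Theorem \ref{thm:cos}, frequency $d^\beta$ has polynomial cost at depth $l\ge2$ exactly when $\beta\le2^{l-1}-3/2$. Our lower bounds for $l\ge2$ use this structure, and they say nothing about fully trained networks.
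\end{rem}

\section{Approximation Classes of Random-Kernel Networks}\label{sec:4}

We now show that high angular degree and fast radial variation are the only obstacles to efficient approximation. Let $f=f_d\colon\R^d\to[-1,1]$ be any sequence of measurable targets. Call a sample complexity \emph{polynomial} if for every $\epsilon>0$ there is $M$ such that its value at $(f_d,\epsilon)$ is at most $d^M$ for all large $d$. Put
\[
h_l=\frac{d^{\,3/2-2^{l-1}}}{\sqrt{\log d}}\asymp\frac{\tau_l}{\sqrt{\log d}}.
\]

Conditions:
\begin{itemize}
\item[(A1)] $\displaystyle\lim_{n\to\infty}\limsup_{d\to\infty}\|Q_nf_d\|=0$.
\item[(A2)] $\displaystyle\lim_{\delta\to0}\limsup_{d\to\infty}\sup_{0\le h\le\delta h_l}\|f_d(s+h,\theta)-f_d(s,\theta)\|=0$.
\end{itemize}
Only the second condition involves the depth.

\begin{lem}\label{lem:nec}
If $N_l^{\cl}$ or $N_l^{\tr}$ is polynomial, then \textup{(A1)} and \textup{(A2)} hold.
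\end{lem}

\begin{proof}
Fix $0<\epsilon<1$, and fix $L$ with $\mathbb P(|s|>L-1)\le\epsilon^2$. Lemma \ref{lem:reduce} applies with $N\le d^M$, and in both cases $\|\clip g-f\|\le\epsilon+o(1)$. By (i) we can fix $n$ with $\|Q_ng\|_L\to0$. Take $U$ from (ii), and let $\omega_0=M'\sqrt{\log d}/\tau$. If the constant $M'$ is large, then
\[
\int_{|\omega|>\omega_0}\|\widehat U(\omega,\cdot)\|_\nu^2\,d\omega\le d^CN\,\mathcal E(\tau\omega_0)^{1/2}\int_{|\omega|>1}|\omega|^{-3/2}d\omega\to0.
\]
Define
\[
G(s,\theta)=\frac{e^{s^2}}{2\pi}\int_{-\omega_0}^{\omega_0}\widehat U(\omega,\theta)e^{i\omega s}d\omega,\qquad u=1_{|s|\le L}\clip G.
\]
By Plancherel's theorem $\|G-g\|_L\to0$, so $\|u-f\|\le3\epsilon$. The function $G$ is entire in $s$, real for real $s$, and of degree $<n$ in $\theta$. A polynomial of degree $<n$ on $\mathbb S$ is bounded by $d^C$ times its $L^2(\nu)$ norm. Hence
\[
|G(s,\theta)|\le d^Ce^{2L\omega_0}\le e^{C\omega_0}\qquad(s\in\mathbb C,\ |s|\le2L).
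\]
We bound the variation of $u$ in each variable by counting level crossings. For great circles this is Kane's argument \cite{K}, and the passage from stability to low degree is as in \cite{KOS}.

\emph{Radial direction.} Fix $\theta$. By Jensen's formula, for $v\in[-1,1]$ the equation $G(s,\theta)=v$ has at most
\[
\big(C\omega_0-\log|G(0,\theta)-v|\big)/\log2
\]
solutions in $[-L,L]$. The total variation of $u(\cdot,\theta)$ on $[-L,L]$ is the integral over $v\in[-1,1]$ of the number of solutions. Since $\int_{-1}^1\log|w-v|\,dv\ge-2$ for every real $w$, this variation is at most $C\omega_0$. Therefore
\[
\int_{-L}^{L-h}|u(s+h,\theta)-u(s,\theta)|^2ds\le Ch\omega_0\le C\delta\qquad(0\le h\le\delta h_l).
\]
Such a shift changes the density of $s$ on the shell by a factor $1+o(1)$. Treating $|s|\le L-1$ and $|s|>L-1$ separately, we obtain
\[
\|f(s+h,\theta)-f(s,\theta)\|\le9\epsilon+C\sqrt\delta,
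\]
where $C$ does not depend on $\delta$. Letting $d\to\infty$, then $\delta\to0$, then $\epsilon\to0$ proves (A2).

\emph{Angular direction.} Fix $s$. On a great circle, $G$ is a trigonometric polynomial of degree $<n$, so $u$ has total variation at most $4n$ there. Let $(\theta,\theta')$ be a uniform pair at angle $\alpha=\epsilon^2/(2n)$, and let $u_k$ be the component of $u(s,\cdot)$ of degree $k$. Averaging over great circles gives
\[
2\sum_k\big(1-P_k(\cos\alpha)\big)\|u_k\|_\nu^2=\E|u(s,\theta)-u(s,\theta')|^2\le2\cdot\frac{4n\alpha}{2\pi}\le\epsilon^2.
\]
By \eqref{eq:lap} there is $n'$, independent of $d$, with $P_k(\cos\alpha)\le1/2$ for all $k\ge n'$. Thus $\|Q_{n'}u\|\le\epsilon$ and $\|Q_{n'}f\|\le4\epsilon$. This proves (A1).
\end{proof}

For the converse we invert the multiplier in Lemma \ref{lem:symbol}. It vanishes at $\omega=0$ when $n\ge1$, so we use local expansions that contain no zero frequency.

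\begin{lem}\label{lem:suff}
If \textup{(A1)} and \textup{(A2)} hold, then $N_l^{\cl}$ is polynomial. If moreover $l=2$, then $N_2$ is polynomial.
\end{lem}

\begin{proof}
Fix $\epsilon>0$. Fix $L$ and $n$ with $\mathbb P(|s|>L)\le\epsilon^2$ and $\|Q_nf\|\le\epsilon$. Regard $u=1_{|s|\le L}\Pi_nf$ as an $L^2(\nu)$-valued function on $\R$. Then $\|u(s)\|_\nu\le1$ and $\|u-f\|\le2\epsilon$. By (A2) we can fix $\delta>0$ such that
\[
\int_\R\|u(s+h)-u(s)\|_\nu^2\,ds\le\epsilon^2\qquad(0\le h\le\delta h_l).
\]

Partition $\R$ into intervals of length $\ell=\eta\log d$, one of them centered at $0$. Keep those that meet $[-L,L]$; there are at most $2L/\ell+2$. On each such interval $I$, expand $u$ in the orthonormal basis
\[
\ell^{-1/2}e^{i\omega s},\qquad\omega\in(2\mathbb Z+1)\pi/\ell,
\]
and call the coefficients $u_{I,\omega}\in L^2(\nu)$. Parseval's identity for the antiperiodic extensions gives
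\[
\sum_{I,\omega}|e^{i\omega h}-1|^2\|u_{I,\omega}\|_\nu^2\le\epsilon^2+4h(2L/\ell+2)\le2\epsilon^2.
\]
The mean of $|e^{i\omega h}-1|^2$ over $h\in[0,\delta h_l]$ is at least $1$ when $|\omega|>\omega_0:=2/(\delta h_l)$. Deleting those frequencies thus leaves a function $u_0$ with $\|u_0-u\|\le\sqrt2\,\epsilon$. Each interval retains $O(\sqrt d\log^{3/2}d)$ frequencies, and they satisfy
\[
|\tau\omega|\le C\sqrt{\log d},\qquad|\eta\omega|\ge\pi/\log d.
\]

Choose cutoffs $\zeta_I$ supported in $I$, equal to $1$ at distance at least $\eta$ from its endpoints, with $\|\zeta_I\|_{C^2}\le d^C$. For each $I$, each retained $\omega$ and each $k<n$, apply Lemma \ref{lem:synth} to the degree-$k$ part $Y$ of $u_{I,\omega}$ and to
\[
H(v)=\frac{e^{\tau^2\omega^2/2}}{r_k(i\eta\omega)^k}\,\ell^{-1/2}e^{i\omega v}\zeta_I(v).
\]
Let $c$ be the sum of the resulting coefficients. It is real, since the terms for $\pm\omega$ are conjugate. There are polynomially many terms, each of polynomial size, so
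\begin{equation}\label{eq:size}
\int c^2\|\psi_z\|^2d\rho\le d^C,\qquad\sup|g_c|\le d^C.
\end{equation}

Let $\mathcal G$ be the set of points in the retained intervals at distance at least $3\eta$ from their endpoints. If $s\in\mathcal G\cap I$, then $|X(s,T)-s|\le2\eta$. So $\zeta_I(X(s,T))=1$, and the other cutoffs vanish at $X(s,T)$. Lemma \ref{lem:symbol} with $A=\log^2d$ gives
\[
\|g_c(s)-u_0(s)\|_\nu\le\frac{CA^{n+3}}{\sqrt{d\ell}}\sum_{|\omega|\le\omega_0}\|u_{I,\omega}\|_\nu.
\]
By Cauchy--Schwarz and $\sum_{I,\omega}\|u_{I,\omega}\|_\nu^2\le2L$,
\[
\int_{\mathcal G}\|g_c(s)-u_0(s)\|_\nu^2\,ds\le\frac{CA^{2n+6}}d\sqrt d\log^{3/2}d\to0.
\]
Therefore $\|(g_c-f)1_{\mathcal G}\|\le4\epsilon$.

If $l\ge3$, then $\eta\to0$, and
\[
\mathbb P(s\notin\mathcal G)\le\epsilon^2+6\eta(2L/\ell+2)=\epsilon^2+o(1).
\]
Hence $\|\clip g_c-f\|\le7\epsilon$. If $l=2$, then $\eta\asymp1$, and $\mathcal G$ is a centered interval of length $\asymp\log d$. Its complement has probability smaller than any power of $1/d$. By \eqref{eq:size}, $\|g_c-f\|\le5\epsilon$ without clipping. In both cases, \eqref{eq:size} makes the first term of \eqref{eq:mc} at most $\epsilon^2$ once $N\ge d^C/\epsilon^2$.
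\end{proof}

\begin{thm}[Characterization of polynomial sample complexity]\label{thm:main}
Fix $l\ge2$, and let $f_d\colon\R^d\to[-1,1]$ be measurable.
\begin{enumerate}
\item[(i)] $N_l^{\cl}$ is polynomial if and only if \textup{(A1)} and \textup{(A2)} hold.
\item[(ii)] Both conditions are necessary for $N_l$ or $N_l^{\tr}$ to be polynomial.
\item[(iii)] For $l=2$, they are necessary and sufficient for each of $N_2$, $N_2^{\tr}$ and $N_2^{\cl}$ to be polynomial.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Lemmas \ref{lem:nec} and \ref{lem:suff} with the inequalities $N_l^{\cl}\le N_l$ and $N_l^{\tr}\le N_l$.
\end{proof}

\begin{cor}[Lipschitz threshold for the advantage of depth]
Fix $l\ge2$, and let $\Theta_l=1/h_l=d^{\,2^{l-1}-3/2}\sqrt{\log d}$.
\begin{enumerate}
\item[(i)] Suppose that $f_d\colon\R^d\to[-1,1]$ is $O(\Theta_l)$-Lipschitz, and that one of its three sample complexities is polynomial at some fixed depth $l'\ge2$. Then $N_l^{\cl}$ is polynomial, and so is $N_l$ if $l=2$.
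\item[(ii)] Suppose that $\omega_d/\Theta_l\to\infty$. Then there are $\omega_d$-Lipschitz targets for which $N_{l+1}$ is polynomial, while none of the three complexities is polynomial at depth $l$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Theorem \ref{thm:main} at depth $l'$ gives (A1). The Lipschitz bound gives (A2) at depth $l$.

(ii) Take $f_\omega$ with $\omega=\min\{\omega_d,\Theta_{l+1}\}$. Then $\tau_{l+1}^2\omega^2=O(\log d)$, so $N_{l+1}$ is polynomial by Theorem \ref{thm:cos}. The shift $h=\pi/\omega=o(h_l)$ reverses the sign of $f_\omega$, so (A2) fails at depth $l$.
\end{proof}

\end{document}
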